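\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bp}{\mathbf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\hm}{\widehat m}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Gating Does Not Lower the Cost of Long Memory:\\ Exact State Complexity of Selective Sequence Models}
\author{Claude}
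\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent forecaster can use its $r$ states as fixed exponential modes, or it can change its dynamics with time and with the data. We show that this freedom is asymptotically worthless for long-memory Gaussian processes. For predictive memory $cj^{-\alpha}$, Song proved that the best time-invariant $r$-state kernel has excess forecast risk $e^{-\Theta(\sqrt r)}$. We prove that the optimal risk is $(C+o(1))\sqrt r\,e^{-2\pi\sqrt{(2\alpha-1)r}}$, with an explicit constant $C$, over all recurrences that are affine in the state. The gates may be arbitrary measurable functions of time and of the last $o(\sqrt r)$ observations, the input is the correlated process itself, and stability is not assumed. A fixed diagonal recurrence attains the constant. For fractional noise of strength $d$ the law is $32\sigma^2\sin^2(\pi d)\sqrt r\,e^{-2\pi\sqrt r}$, uniformly as $d\to0$, which answers two questions left open by Song. For recurrences that are nonlinear in the state, the same exponent holds under a smoothness condition. The lower bounds come from associating a vector-valued inner function with every time-varying system and proving a sharp inequality for such functions.
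\end{abstract}

\section{Introduction}

Many recent sequence models let the input or the position control the state transition \citep{gu2023,dao2024,yang2024,cao2026}. Such a model can decide what to keep, and it can reuse one coordinate for different purposes at different times. This can help even on a linear task. Suppose that white noise is to be reproduced after a long delay $D$. One state that is overwritten every $D$ steps recovers a fraction $1/D$ of the variance, while one fixed stable mode recovers at most $\max_\lambda(1-\lambda^2)\lambda^{2D}\sim1/(eD)$.

\citet{song2026} measured the state needed for long memory in terms of forecast risk. The main theorem there says that the best $r$-state linear kernel for an algebraic predictive memory has risk between $c_1e^{-C_1\sqrt r}$ and $C_2e^{-c_2\sqrt r}$. The constants in the two exponents differ, and the kernels are time-invariant. This leaves the following question.
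\begin{center}
\emph{What is the smallest forecast risk attainable with $r$ states, and can gating lower it?}
\end{center}
An answer needs more precision than $e^{-\Theta(\sqrt r)}$, since that scale cannot detect a saving of any fixed fraction of the states.

\paragraph{Our results.}
We prove three theorems. Let $(X_t)$ be a stationary Gaussian process with spectral density $f_X$ and Bayes forecast $m_t^\star=\sum_{j\ge1}a_j^\star X_{t+1-j}$. For $a_j^\star=cj^{-\alpha}$, the optimal excess risk of an $r$-state selective recurrence is asymptotic to
\[
 \frac{2^{4\alpha+1}\pi^2c^2f_X(0)}{\Gamma(\alpha)^2\sqrt{2\alpha-1}}\;\sqrt r\;e^{-2\pi\sqrt{(2\alpha-1)r}}.
\]
The same formula holds for Song's class of truncated kernels, and in both classes a time-invariant diagonal model attains it (Thm.~\ref{thm:main}). For fractional noise we obtain the corresponding formula uniformly down to $d=0$ (Thm.~\ref{thm:frac}). These laws determine the number of states needed for risk $\tau$, which is of order $\log^2(1/\tau)$, up to an additive $o(\log(1/\tau))$ (Corollaries~\ref{cor:states} and~\ref{cor:small-d}). Finally, we prove a trade-off between risk and smoothness for every differentiable recurrence with $r$ real states, without a contraction hypothesis (Thm.~\ref{thm:nonlinear}).

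\subsection{Related works}

\paragraph{State complexity and the curse of memory.}
The closest work is \citet{song2026}, whose targets and risk we use. Its App.~B extends the $e^{-\Theta(\sqrt r)}$ law to time-homogeneous gates of the current token, for independent input and under moment conditions. That proof replaces each gate by its mean. It does not apply when the gates read a correlated process, and for time-dependent gates it does not produce a Hankel matrix. Earlier limitations of stable recurrent networks, in worst-case norms, are due to \citet{li2021} and \citet{wang2024}.

\paragraph{Rational approximation of Markov functions.}
For untruncated time-invariant kernels and the unweighted $\ell_2$ norm, the problem is $H^2$ rational approximation of a Markov function. In that setting the order $\sqrt r\,e^{-2\pi\sqrt{(2\alpha-1)r}}$ of the squared error goes back to \citet{andersson1994}, and we do not claim it. The model for a root-exponential law with an exact constant is the theorem of \citet{stahl2003} on uniform approximation of $x^\alpha$. Precise $H^2$ asymptotics for measures supported inside the disc are given by \citet{bsw2001}. Our upper bound follows this literature. The use of squared Blaschke products comes from \citet{andersson1994} and \citet{bps2001}, and the tapered placement of zeros from \citet{ganelius1979}; see also \citet{tnw2021}. Lower bounds in this theory rely on the poles of the approximant or on an associated scalar Blaschke product \citep{bcq2016}. A selective model has neither, and our main contribution is a lower bound that does without them and loses nothing in the constant.

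\paragraph{Time-varying systems.}
The input--output matrix of a time-varying linear system has off-diagonal blocks of low rank. \citet{dewilde1998} develop this theory, including optimal approximation in the Hankel norm, and \citet{dao2024} use the same structure for selective models. The orthonormal basis in our Lem.~\ref{lem:matrix} is a finite version of the inner factorizations of Dewilde and van der Veen. We add the passage from that basis to one analytic function with bounded Dirichlet energy. Our reduction from gated to time-varying systems is a discrete, time-reversed form of the Clark--Ocone projection \citep{nualart2006}. The rank bound on the Jacobian of a nonlinear recurrence is well known; see for instance \citet{dobson2026}.

\section{Selective Forecasting as a Resource Problem}
\label{sec:setup}

\subsection{Targets and forecast risk}
Let $(X_t)_{t\in\mathbb Z}$ be centered, stationary and Gaussian, with innovation variance $\sigma^2$ and predictive memory $a^\star$. Put
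\[
 A^\star(z)=\sum_{j\ge1}a_j^\star z^j,\qquad
 \psi(z)=\frac{\sigma}{1-A^\star(z)},\qquad
 f_X(\omega)=|\psi(e^{i\omega})|^2 .
\]
We consider two models, each with an exponent $\gamma$ and an amplitude $\kappa$.

The \emph{algebraic model} has $a_j^\star=cj^{-\alpha}$ with $c\ne0$ and $\alpha>1$. It is stable with regular spectrum, meaning that $1-A^\star$ has no zero in the closed unit disc. Here
\[
 \gamma=2\alpha-1,\qquad
 \kappa=\frac{|c|\sqrt{f_X(0)}}{\Gamma(\alpha)}=\frac{\sigma|c|}{\Gamma(\alpha)\{1-c\zeta(\alpha)\}}.
\]
The \emph{fractional model} is FARIMA$(0,d,0)$, for which $1-A^\star(z)=(1-z)^d$ with $0<d<1/2$. Here $\gamma=1$ and $\kappa=\sigma\sin(\pi d)/\pi$. In both models we set
\begin{equation}
 T=2\pi\sqrt{r/\gamma},\qquad K_r=4^{\gamma+1}\pi\kappa^2\,Te^{-\gamma T}.
 \label{eq:K}
\end{equation}

A summable kernel $b$ gives the forecast $m_t(b)=\sum_jb_jX_{t+1-j}$. Its excess risk is
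\begin{equation}
 \cE(b)=\E\{m_t^\star-m_t(b)\}^2=\Bigl\|\psi(z)\sum_{j\ge1}(a_j^\star-b_j)z^{-j}\Bigr\|_2^2,
 \label{eq:risk}
\end{equation}
where $\|\cdot\|_2$ is the $L^2$ norm for normalized arc length on the unit circle. For a predictor $(\hm_t)_{t\ge1}$ that need not be stationary, we use the long-run average
\[
 \cE(\hm)=\liminf_{N\to\infty}\frac1N\sum_{t=1}^N\E(m_t^\star-\hm_t)^2 .
\]

\subsection{Architecture classes}
The class $\cA_r$ of \citet{song2026} consists of the kernels $b_j=\mathsf c^\top\mathsf A^{j-1}\mathsf b\,\one\{j\le L\}$, where $\mathsf A\in\R^{r\times r}$, $\mathsf b,\mathsf c\in\R^r$, and the context $L$ is any positive integer. The matrix $\mathsf A$ may be unstable.

For a window length $w\ge1$, let $Y_t=(X_{t-w+1},\dots,X_t)$. The \emph{selective class} $\cS_{r,w}$ consists of the predictors
\begin{equation}
 S_t=\mathsf A_t(Y_t)S_{t-1}+\mathsf b_t(Y_t),\qquad
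 \hm_t=\mathsf c_t(Y_t)^\top S_{t-1}+\mathsf d_t(Y_t),\qquad t\ge1,
 \label{eq:selective}
\end{equation}
where $S_t\in\R^r$, the initial state is fixed, and all coefficients are arbitrary measurable functions. A readout of $S_t$ is a special case. The class contains all time-varying linear systems. It also contains the recurrences of selective state-space and gated linear attention layers, with dense or diagonal transitions and with any network on the window computing the gates. The resource $r$ counts all state coordinates. A hard cutoff at $L$ cannot in general be implemented by \eqref{eq:selective}, so the two classes need separate lower bounds. Table~\ref{tab:laws} compares the results.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}p{1.35in}p{2.1in}p{2.3in}@{}}
\toprule
Setting & \citet{song2026} & This paper\\
\midrule
Truncated linear kernels & $e^{-\Theta(\sqrt r)}$ & $(1+o(1))K_r$\\ \addlinespace
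Selective recurrences & $e^{-\Theta(\sqrt r)}$ for independent input and time-homogeneous one-token gates & $(1+o(1))K_r$ for correlated input and time-dependent gates on $o(\sqrt r)$ tokens\\ \addlinespace
Fractional noise, $d\to0$ & upper bound for $\sigma^2d^4\lesssim\tau\lesssim\sigma^2d^2$ & exact asymptotics for all $\tau\ll\sigma^2d^2$\\ \addlinespace
Nonlinear recurrences & bound in terms of a contraction margin, for independent input & bound in terms of $r$ and smoothness, with the sharp exponent\\
\bottomrule
\end{tabular}
\caption{Optimal excess risk with $r$ states. The quantity $K_r$ is defined in \eqref{eq:K}.}
\label{tab:laws}
\end{table}

\section{Exact State Complexity of Algebraic Memory}

\begin{theorem}[Exact risk with and without gating]
\label{thm:main}
Consider the algebraic model, and let $w=w(r)\ge1$ satisfy $w=o(\sqrt r)$. As $r\to\infty$,
\[
 \inf_{\hm\in\cS_{r,w}}\cE(\hm)\ \sim\ \inf_{b\in\cA_r}\cE(b)\ \sim\ K_r
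 =\frac{2^{4\alpha+1}\pi^2c^2f_X(0)}{\Gamma(\alpha)^2\sqrt{2\alpha-1}}\,\sqrt r\,e^{-2\pi\sqrt{(2\alpha-1)r}}.
\]
Risk $(1+o(1))K_r$ is attained by a kernel $b_j=\sum_{q=1}^r\beta_q\lambda_q^{j-1}$ in which $0<\lambda_q<1$ and every $\beta_q$ has the sign of the target.
\end{theorem}

Let $r^\star(\tau)$ be the least $r$ for which the optimal risk is at most $\tau$, either in $\cA_r$ or in $\cS_{r,w}$ with $w$ fixed.

\begin{corollary}[Number of states]
\label{cor:states}
Put $\Lambda=\log\{4^{\gamma+1}\pi\kappa^2/(\gamma\tau)\}$. In either class, as $\tau\to0$,
\begin{equation}
 r^\star(\tau)=\frac{\{\Lambda+\log\Lambda+o(1)\}^2}{4\pi^2\gamma}.
 \label{eq:states}
\end{equation}
In particular, gating and time variation together save only $o(\log(1/\tau))$ states.
\end{corollary}

The selective lower bound has three steps. First, we expand the forecast error in the innovations of the time-reversed process. Conditioning on the future fixes all later gates, so the coefficients form a random matrix whose off-diagonal blocks have rank at most $r$. Second, each such matrix yields a vector-valued polynomial with norm one on the unit circle and Dirichlet energy at most $r+w$. Third, no such polynomial can be asymptotically smaller on $[0,1]$, in the relevant weighted mean, than the best scalar Blaschke product of degree $r$.

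App.~\ref{app:inner} proves the third step, App.~\ref{app:upper} constructs the diagonal kernel, and App.~\ref{app:lower} completes the proof.

\section{Singular Long Memory and the Short-Memory Boundary}

A pole in the spectrum changes the risk norm. In backward innovations the pole cancels the zero of the mixing density of $a^\star$ at $1$, so every fractional model has the exponent $\gamma=1$.

\begin{theorem}[Exact fractional law]
\label{thm:frac}
Fix $d_0<1/2$ and let $1\le w=o(\sqrt r)$. In the fractional model, as $r\to\infty$ and uniformly in $0<d\le d_0$,
\[
 \inf_{\hm\in\cS_{r,w}}\cE(\hm)\ \sim\ \inf_{b\in\cA_r}\cE(b)\ \sim\ K_r=32\,\sigma^2\sin^2(\pi d)\,\sqrt r\,e^{-2\pi\sqrt r}.
\]
A positive diagonal kernel attains this risk asymptotically.
\end{theorem}

\citet[Thm.~5]{song2026} bounds $r^\star(\tau)$ from above in the window $\sigma^2d^4\lesssim\tau\lesssim\sigma^2d^2$. That paper leaves open a matching uniform lower bound, and also the range $\tau\ll\sigma^2d^4$. The uniformity in Thm.~\ref{thm:frac} settles both.

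\begin{corollary}[Uniform law near $d=0$]
\label{cor:small-d}
In the fractional model, \eqref{eq:states} holds with $\gamma=1$ and $\Lambda=\log\{16\sigma^2\sin^2(\pi d)/(\pi\tau)\}$, uniformly in $0<d\le d_0$ as $\sigma^2d^2/\tau\to\infty$. Thus $r^\star(\tau)\sim(2\pi)^{-2}\log^2(\sigma^2d^2/\tau)$, with no transition at the scale $d^4$.
\end{corollary}

\section{A State Barrier for Smooth Nonlinear Recurrences}

We now drop the affine structure and consider
\begin{equation}
 S_t=F_t(S_{t-1},X_t)\in\R^r,\qquad \hm_t=G_t(S_{t-1},X_t),
 \label{eq:nonlinear}
\end{equation}
with continuously differentiable maps, a fixed initial state, and $\hm_t\in L^2$. This covers stacked layers, with $r$ the total state dimension.

Some quantitative regularity is needed for a lower bound. One real coordinate can hold many rounded observations in its digits, and a sufficiently rough readout can decode them. Let $e_{t,n}$ be the component of $m_t^\star-\hm_t$ in the $n$th Wiener chaos of the process, and put
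\[
 \cR_q=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\sum_{n\ge1}n^q\,\E e_{t,n}^2 .
\]
This is a time-averaged squared Gaussian Sobolev seminorm of order $q$. Since $m_t^\star$ lies in the first chaos, it is controlled by the same seminorm of $\hm_t$ and the variance of $m_t^\star$.

\begin{theorem}[Risk, smoothness and state]
\label{thm:nonlinear}
In either model, every recurrence \eqref{eq:nonlinear} and every $q>1$ with $\cR_q<\infty$ satisfy
\[
 \cE(\hm)^{1-1/q}\,\cR_q^{1/q}\ \ge\ (1-o(1))K_r ,
\]
where the $o(1)$ term, as $r\to\infty$, depends on neither the recurrence nor $q$. Consequently, for a sequence of $r$-state recurrences:
\begin{enumerate}
\item[(a)] if $\cR_2\le e^{O(\sqrt r)}$, then $\cE(\hm)\ge e^{-O(\sqrt r)}$;
\item[(b)] if $\cR_q\le e^{o(\sqrt r)}$ for each fixed $q$, then $\cE(\hm)\ge e^{-(2\pi+o(1))\sqrt{\gamma r}}$.
\end{enumerate}
\end{theorem}

The diagonal models of Thms.~\ref{thm:main} and~\ref{thm:frac} satisfy the hypothesis of (b), so its exponent is optimal. The proof is in App.~\ref{app:nonlinear}.

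\section{Discussion and Limitations}
The results are asymptotic in $r$, and they do not exclude a gain from gating at small state dimension. The risk is a long-run average, so they also do not exclude gains from position-dependent rates early in a sequence, as proposed by \citet{cao2026}. The lower bounds for gated and nonlinear models use Gaussianity. The statements about $\cA_r$ depend only on the spectrum. For models that are nonlinear in the state we obtain the exponent, under a smoothness hypothesis, and not the constant. Windows of length comparable to $\sqrt r$ or longer, and vector-valued processes, are not treated.

\appendix

\section{Mixing Measures and Backward Innovations}
\label{app:prelim}

We treat the two models together, and rescale so that $\sigma=1$. Constants $C$ and all asymptotic notation may depend on the algebraic model and on the sequence $w(r)$. In the fractional case they depend on $d$ only through the bound $d_0$. This convention gives the uniformity in Thm.~\ref{thm:frac}.

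\subsection{The mixing measure}
The Gamma and Beta integrals give $a_j^\star=\pm\int_0^1x^{j-1}\phi(x)\dd x$, where $\pm$ is the sign of the target and
\[
 \phi(x)=\frac{|c|}{\Gamma(\alpha)}\Bigl(\log\frac1x\Bigr)^{\alpha-1}
 \qquad\text{or}\qquad
 \phi(x)=\frac{\sin\pi d}{\pi}\,x^{-d}(1-x)^d .
\]
The function $\psi$ is positive on $[0,1)$. Define
\[
 \dd\nu=\psi\phi\dd x,\qquad k_n=\int_0^1x^n\dd\nu\quad(n\ge0).
\]
In the fractional model $\dd\nu=\kappa x^{-d}\dd x$. In both models the density $\nu'$ satisfies
\begin{equation}
 C^{-1}\le\frac{\nu'(x)}{\kappa(1-x)^{(\gamma-1)/2}}\le Cx^{-1/2},
 \qquad\text{and this ratio tends to $1$ as $x\to1$.}
 \label{eq:nu}
\end{equation}
Hence $k_n\asymp\kappa(n+1)^{-(\gamma+1)/2}$ and $\iint(1-xy)^{-1}\dd\nu(x)\dd\nu(y)=\sum_nk_n^2<\infty$.

Put $x(u)=\tanh^2(u/2)$ for $u>0$. Then $e^{-u}\le1-x(u)\le4e^{-u}$, $1-x(u)\sim4e^{-u}$ as $u\to\infty$, and $\dd x=\sqrt x\,(1-x)\dd u$. Define $W$ by $(1-x)^{-1/2}\dd\nu=W(u)\dd u$. By \eqref{eq:nu},
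\begin{equation}
 C^{-1}\sqrt{x(u)}\le\frac{W(u)}{2^\gamma\kappa e^{-\gamma u/2}}\le C,
 \qquad\text{and this ratio tends to $1$ as $u\to\infty$.}
 \label{eq:W}
\end{equation}

\subsection{Scales and the spectral factor}
With $T$ as in \eqref{eq:K} and $r$ large, set
\[
 x_r=x(T-T^{1/4}),\qquad \varrho=1-e^{-T+T^{1/5}},\qquad h(z)=(1-\varrho z)^{-1/2}.
\]
Then $\epsilon_r:=(1-\varrho)/(1-x_r)\le e^{T^{1/5}-T^{1/4}}=o(1/r)$, and
\begin{equation}
 1-x\le1-\varrho x\le(1+\epsilon_r)(1-x)\quad(0\le x\le x_r),
 \qquad
 \|h\|_2^2=\sum_{n\ge0}\binom{2n}{n}^2\frac{\varrho^{2n}}{16^n}\sim\frac T\pi .
 \label{eq:h}
\end{equation}

\begin{lemma}[Spectral factor]
\label{lem:psi}
\leavevmode
\begin{enumerate}
\item[(a)] $C^{-1}\le|\psi(z)|\le C(1-|z|)^{-1/2}$ for $|z|<1$.
\item[(b)] $|\psi(\varrho z)|\le(1+o(1))|\psi(z)|$ for $|z|=1$, and $\psi(\varrho x)\ge(1-o(1))\psi(x)$ for $0\le x\le x_r$.
\item[(c)] $\|\psi(z)/(1-yz)\|_2\le C\psi(y)(1-y)^{-1/2}$ for $0\le y<1$.
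\end{enumerate}
\end{lemma}

\begin{proof}
In the algebraic model $\psi$ is continuous and zero-free on the closed disc, which gives all three claims. Let $\psi=(1-z)^{-d}$. Part (a) is immediate. Part (b) follows from \eqref{eq:h} and from $|1-\varrho z|^2\ge\varrho|1-z|^2$ on the circle. The squared norm in (c) is at most
\[
 C\int_0^\infty\frac{\omega^{-2d}}{(1-y)^2+\omega^2}\dd\omega\le C(1-y)^{-1-2d}.\qedhere
\]
\end{proof}

\subsection{Backward innovations}
Write $\psi(z)=\sum_{l\ge0}\psi_lz^l$. A centered stationary Gaussian law is determined by its spectrum, so we may realize the process as
\[
 X_t=\sum_{l\ge0}\psi_l\eta_{t+l},\qquad \eta_s\ \text{independent }N(0,1).
\]
Then $X_t$ is measurable with respect to $\cG_t=\sigma(\eta_s:s\ge t)$. For $s\le t$,
\begin{equation}
 \E[m_t^\star\eta_s]=\sum_{l\ge0}a^\star_{t-s+1+l}\psi_l=\pm k_{t-s}.
 \label{eq:coeff}
\end{equation}
The sum and the mixing integral may be interchanged because $a^\star$ is summable with constant sign and $(\psi_l)$ is bounded.

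\section{A Sharp Inequality for Vector-Valued Inner Functions}
\label{app:inner}

Let $\cI_r$ be the set of functions $\bp(z)=\sum_{j\ge0}\bp_jz^j$, with coefficients in a real Euclidean space of any finite dimension, that are holomorphic near the closed disc and satisfy
\[
 \|\bp(z)\|=1\quad(|z|=1),\qquad \sum_jj\|\bp_j\|^2\le r .
\]
The last sum is the \emph{Dirichlet energy} of $\bp$. By the argument principle, a Blaschke product of degree $r$ with real coefficients has energy $r$. Multiplication by $z^m$ adds $m$ to the energy.

\begin{proposition}[Extremal inequality]
\label{prop:inner}
Fix a sequence $r'=r+o(\sqrt r)$. Uniformly over $\bp\in\cI_{r'}$,
\[
 \int_0^{x_r}\|\bp(x)\|^2h(x)\dd\nu(x)\ \ge\ (1-o(1))\,\|h\|_2\sqrt{K_r}.
\]
\end{proposition}

\subsection{The inequality for an analytic weight}
For $v=u+iy$ define
\[
 \Theta(v)=\frac{\gamma}{4\pi}v^2\tanh\frac v2,\qquad E(v)=e^{i\Theta(v)},\qquad W_0(u)=|E(u+i\pi/2)|^2 .
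\]
The function $\Theta$ is odd, real on $\R$, and holomorphic for $|y|<\pi$. For $|y|\le2$, up to errors $O((1+u^2)e^{-|u|})$,
\begin{equation}
 \log|E(v)|^2\approx-\frac\gamma\pi|u|y,\qquad
 \operatorname{Re}\Theta(v)\approx\frac{\gamma}{4\pi}(u^2-y^2)\sgn u,\qquad
 2\Theta'(u)\approx\frac\gamma\pi|u| .
 \label{eq:Theta}
\end{equation}
In particular $W_0$ is even, comparable to $e^{-\gamma|u|/2}$, and asymptotic to it at infinity.

\begin{lemma}
\label{lem:strip}
Fix $r'=r+o(\sqrt r)$. Uniformly over $\bp\in\cI_{r'}$,
\[
 \int_0^{T-T^{1/4}}\|\bp(x(u))\|^2W_0(u)\dd u\ \ge\ (2-o(1))\,Te^{-\gamma T/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: transfer to a strip.}
Let $z(v)=\tanh^2((v-i\pi/2)/2)$ and $P(v)=\bp(z(v))$. The map $z$ sends the strip $0<y<\pi$ into the disc. It sends the real axis bijectively onto the circle minus the point $1$, and $z(u+i\pi/2)=x(|u|)$. Thus $\|P\|=1$ on $y=0$, $\|P\|\le1$ in the strip, and $P$ is real on $y=\pi/2$. It follows that $-\partial_y\|P\|^2\ge0$ on $y=0$. By conformal invariance of the flux,
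\begin{equation}
 \int_\R-\partial_y\|P\|^2\Big|_{y=0}\dd u
 =\int_0^{2\pi}\partial_s\|\bp(se^{i\omega})\|^2\Big|_{s=1}\dd\omega
 =4\pi\sum_jj\|\bp_j\|^2\le\frac\gamma\pi T^2+o(T).
 \label{eq:flux}
\end{equation}

Put $U=T-T^{1/3}$ and $\chi(v)=\{1+2e^{-U/2}\cosh(v/2)\}^{-1}$. Since $\operatorname{Re}\cosh(v/2)=\cosh(u/2)\cos(y/2)$, for $|y|\le2$ we have
\begin{equation}
 |\chi(v)|\le1,\qquad \bigl|\chi(v)-\one\{|u|\le U\}\bigr|\le Ce^{-||u|-U|/2}.
 \label{eq:chi}
\end{equation}
Define $U_1$ by $\int_\R\chi(u)^2\dd u=2U_1$, so that $U_1=U+O(1)$. The function $\chi^2-\one_{[-U_1,U_1]}$ has integral zero and decays exponentially away from $\pm U_1$. Integrating it against $|u|-U_1$ gives
\begin{equation}
 \int_\R\chi(u)^2|u|\dd u=U_1^2+O(1).
 \label{eq:moment}
\end{equation}

\emph{Step 2: log-convexity.}
Let $\Phi=\chi EP$ and $M(y)=\int_\R\|\Phi(u+iy)\|^2\dd u$. For some $\eps>0$ depending on $\bp$, the function $\Phi$ is holomorphic and decays exponentially in $-\eps\le y\le\pi/2+\eps$. Shifting the contour in the Fourier transform and using Plancherel's theorem gives
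\begin{equation}
 M(y)=\frac1{2\pi}\int_\R e^{-2y\xi}\|\widehat\Phi(\xi)\|^2\dd\xi,
 \qquad
 M(\pi/4)=\int_\R\langle\Phi(u),\Phi(u+i\pi/2)\rangle\dd u,
 \label{eq:plancherel}
\end{equation}
with the Hermitian inner product. So $M$ is smooth and log-convex.

On $y=0$ we have $|E|=\|P\|=1$, $\partial_y|\chi|^2=0$, and $\partial_y|E|^2=-2\Theta'$. Therefore $M(0)=2U_1$, and \eqref{eq:Theta}--\eqref{eq:moment} give
\[
 -\frac{M'(0)}{M(0)}\le\frac\gamma\pi\cdot\frac{T^2+U_1^2+o(T)}{2U_1}=\frac{\gamma T}\pi+o(1).
\]
The last step uses $(T-U_1)^2=o(T)$. Since $\log M$ lies above its tangent at $0$,
\begin{equation}
 M(\pi/4)\ge(2-o(1))\,Te^{-\gamma T/4}.
 \label{eq:quarter}
\end{equation}

\emph{Step 3: a factor two from realness.}
We claim that
\begin{equation}
 M(\pi/2)\ge(4-o(1))\,Te^{-\gamma T/2}.
 \label{eq:half}
\end{equation}
We may assume $M(\pi/2)\le4Te^{-\gamma T/2}$. Write $(\chi E)(u+i\pi/2)=R(u)e^{i\theta(u)}$ with $R>0$. The vector $e^{-i\theta(u)}\Phi(u+i\pi/2)$ is real. Take real parts in the second identity of \eqref{eq:plancherel} and apply Cauchy--Schwarz. This gives
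\begin{equation}
 M(\pi/4)^2\le M(\pi/2)\int_\R\bigl\|\operatorname{Re}\{e^{-i\theta(u)}\Phi(u)\}\bigr\|^2\dd u
 =\frac{M(\pi/2)}2\Bigl\{M(0)+\operatorname{Re}\int_\R\Xi\Psi\dd u\Bigr\},
 \label{eq:real}
\end{equation}
where $\Xi(u)=e^{-2i\theta(u)}\chi(u)^2E(u)^2$ and $\Psi=\sum_lP_l^2$ is the sum of the squared coordinates of $P$.

The function $\Psi$ is holomorphic with $|\Psi|\le1$ in the strip, and it equals $\|P\|^2$ on $y=\pi/2$. By \eqref{eq:Theta} and \eqref{eq:chi}, $\Xi$ differs from $e^{i\gamma\pi\sgn(u)/8}\one\{|u|\le U\}$ by a function with $L^1$ norm $O(1)$. Also $R^2\ge C^{-1}e^{-\gamma U/2}$ on $[-U,U]$. Cauchy's theorem on a rectangle of height $\pi/2$ therefore gives
\[
 \Bigl|\int_0^U\Psi(u)\dd u\Bigr|\le\pi+\int_0^U\|P(u+i\pi/2)\|^2\dd u
 \le\pi+Ce^{\gamma U/2}M(\pi/2)=O(1),
\]
and the same holds on $[-U,0]$. So the braces in \eqref{eq:real} equal $2U_1+O(1)\sim2T$, and \eqref{eq:quarter} implies \eqref{eq:half}.

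\emph{Step 4: removing the cutoff.}
By symmetry, $M(\pi/2)=2\int_0^\infty R(u)^2\|\bp(x(u))\|^2\dd u$, and $R^2\le W_0$. By \eqref{eq:chi}, the range $u>T-T^{1/4}$ contributes at most
\[
 C\exp\bigl\{-\tfrac\gamma2(T-T^{1/4})-(T^{1/3}-T^{1/4})\bigr\}=o(e^{-\gamma T/2}).
\]
The lemma now follows from \eqref{eq:half}. None of the estimates depends on $\bp$ or on its dimension.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:inner}}
\begin{proof}
Fix $0<\eps<1$. By \eqref{eq:W} there is $u_0$ with $W\ge(1-\eps)2^\gamma\kappa W_0$ on $[u_0,\infty)$. On $(0,u_0]$ we have $x(u)\le x(u_0)<1$. The lower bound in \eqref{eq:W} therefore gives an integer $m$, independent of $r$, such that
\[
 W(u)\ge(1-\eps)2^\gamma\kappa\,x(u)^{2m}W_0(u)\qquad\text{for all }u>0 .
\]
Apply Lem.~\ref{lem:strip} to $z^m\bp\in\cI_{r'+m}$. Together with \eqref{eq:h}, it gives
\[
 \int_0^{x_r}\|\bp\|^2h\dd\nu\ge(1-\eps-o(1))\,2^{\gamma+1}\kappa Te^{-\gamma T/2}.
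\]
By \eqref{eq:K} and \eqref{eq:h}, $\|h\|_2\sqrt{K_r}\sim2^{\gamma+1}\kappa Te^{-\gamma T/2}$. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{An Asymptotically Optimal Diagonal Kernel}
\label{app:upper}

For $\lambda\in[-1,1]^r$ let $B(z)=\prod_{q=1}^r(z-\lambda_q)/(1-\lambda_qz)$, where a factor with $\lambda_q=\pm1$ is constant. Put
\[
 g(z)=\int_0^1\frac{B(x)^2}{1-zx}\dd\nu(x),\qquad
 \cJ(B)=\|g\|_2^2=\iint\frac{B(x)^2B(y)^2}{1-xy}\dd\nu(x)\dd\nu(y).
\]
By dominated convergence $\cJ$ is continuous in $\lambda$, so it attains a minimum $\cJ_r$. We bound $\cJ_r$, turn the minimizer into a quadrature rule, and then pass to forecast risk.

\subsection{A trial Blaschke product}
\begin{lemma}
\label{lem:trial}
$\cJ_r\le(1+o(1))K_r$.
\end{lemma}

\begin{proof}
Since $K_{r+1}\sim K_r$, we may use $r+1$ zeros. Place them at $x(u_k)$, where $u_k=T(1-\sqrt{k/r})$ for $0\le k\le r$. The addition formula for $\tanh$ gives
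\[
 -\log|B(x(u))|=\sum_{k=0}^r\{G(u-u_k)+G(u+u_k)\},\qquad G(u)=\log\coth\frac{|u|}2 .
\]
The function $G$ is even, positive, exponentially decaying, and convex on each half-line. Its integral is $\pi^2/2$, and $G(u)+\log|u|$ is continuous at $0$.

The nodes $\pm u_k$ divide $[-T,T]$ into $2r$ cells of bounded length. Each cell has mass one under the density $\rho(v)=\gamma(T-|v|)_+/(2\pi^2)$. Let $\widetilde\rho$ equal $1/|I|$ on each cell $I$ and zero outside $[-T,T]$. Then $|\widetilde\rho-\rho|\le C|I|$ on $I$. For a cell $I=[v,v']$ define the trapezoid error
\[
 D_I(u)=\frac{G(u-v)+G(u-v')}2-\frac1{|I|}\int_IG(u-t)\dd t .
\]
As $G\ge0$, we have
\begin{equation}
 -\log|B(x(u))|\ge(G*\widetilde\rho)(u)+\sum_ID_I(u).
 \label{eq:trapezoid}
\end{equation}
Convexity gives $D_I(u)\ge0$ for $u\notin I$. If $u=v+\theta|I|$ with $0<\theta<1$, then
\[
 D_I(u)=-\tfrac12\log\{\theta(1-\theta)\}+\int_0^1\log|\theta-t|\dd t+O(1)\ge-C .
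\]
Since $\rho$ is Lipschitz, $2G*\widetilde\rho=\pi^2\rho+O(1)$. With \eqref{eq:W}, the function $\Omega(u)=B(x(u))^2W(u)$ thus satisfies
\begin{equation}
 \Omega(u)\le C\kappa e^{-\gamma\max(u,T)/2}\qquad(u>0).
 \label{eq:global}
\end{equation}

We sharpen this in the bulk $\sqrt T\le u\le T-\sqrt T$. The cells within distance $\sqrt T/2$ of such a point have length $o(1)$, and adjacent lengths have ratio $1+o(1)$. The density $\rho$ is affine there, so $2(G*\widetilde\rho)(u)=\gamma(T-u)/2+o(1)$. Let $\theta=\theta(u)$ be the relative position of $u$ in its cell, and fix $m\ge2$. After rescaling by the length of that cell, the sum of $D_I(u)$ over the $2m$ cells around its left endpoint is
\[
 \int_{-m}^m\log|\theta-t|\dd t-\sum_{|k|\le m}\log|\theta-k|+\tfrac12\log(m^2-\theta^2)+o(1),
\]
uniformly in $u$. The two singular terms, $\log\theta$ and $\log(1-\theta)$, are reproduced exactly by the rescaling.

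As $m\to\infty$, the integral is $2m\log m-2m+o(1)$, and Euler's product gives $\prod_{|k|\le m}|\theta-k|\sim(m!)^2\sin(\pi\theta)/\pi$ uniformly in $\theta$. By Stirling's formula, the explicit terms in the display converge uniformly to $-\log(2\sin\pi\theta)$. All other $D_I(u)$ are nonnegative. Letting first $r$ and then $m$ tend to infinity in \eqref{eq:trapezoid}, we obtain in the bulk
\[
 \Omega(u)\le(4+o(1))\sin^2(\pi\theta(u))\,2^\gamma\kappa e^{-\gamma T/2}.
\]
Hence $\int_I\Omega\le(1+o(1))2^{\gamma+1}\kappa e^{-\gamma T/2}|I|$ for every cell $I$ in the bulk.

Finally, $\cJ(B)=\iint\Omega(u)\Omega(v)H(u,v)\dd u\dd v$, where
\[
 H(u,v)=\frac{\sqrt{(1-x(u))(1-x(v))}}{1-x(u)x(v)}\le2e^{-|u-v|/2}.
\]
Moreover $H(u,v)=(1+o(1))/\{2\cosh((u-v)/2)\}$ uniformly in the bulk, and $\int_\R\{2\cosh(t/2)\}^{-1}\dd t=\pi$. By \eqref{eq:global}, the pairs with a point outside the bulk cells contribute $O(\kappa^2\sqrt Te^{-\gamma T})=o(K_r)$. The bulk cells have length $o(1)$, so the remaining pairs contribute at most $(1+o(1))4^{\gamma+1}\kappa^2e^{-\gamma T}\pi T=(1+o(1))K_r$.
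\end{proof}

\subsection{Positive quadrature from the minimizer}
From now on $B$ minimizes $\cJ$ over $[-1,1]^r$. The next lemma is a form of the classical double interpolation property of best $H^2$ approximants; compare \citet{bsw2001}.

\begin{lemma}
\label{lem:quadrature}
The zeros $\lambda_q$ are distinct and lie in $(0,1)$. There are weights $\nu_q>0$ such that the signed measure $\xi=\nu-\sum_q\nu_q\delta_{\lambda_q}$ satisfies
\begin{equation}
 \int\frac{\dd\xi(x)}{1-zx}=B(z)^2g(z)\qquad(|z|<1).
 \label{eq:quadrature}
\end{equation}
\end{lemma}

\begin{proof}
Replacing a constant factor of $B$ by $z$ would lower $\cJ$, so $|\lambda_q|<1$. Suppose a factor $y=(x-\lambda)/(1-\lambda x)$ occurs twice. For small $s>0$, the function $(y^2-s)/(1-sy^2)$ is again a product of two factors with real zeros. The derivative of its square at $s=0$ is $2y^2(y^4-1)$, which is negative almost everywhere on $(0,1)$. This contradicts minimality, so the zeros are distinct.

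Let $\lambda$ be a zero and $\dd\mu=B^2\dd\nu$. We have $\partial_\lambda B(x)^2=-2B(x)^2D(x)$ with $D(x)=1/(x-\lambda)-x/(1-\lambda x)$, and
\[
 \frac{D(x)+D(y)}{1-xy}=\frac1{(x-\lambda)(1-\lambda y)}+\frac1{(y-\lambda)(1-\lambda x)}.
\]
Thus $\partial_\lambda\cJ=0$ reads $\int(x-\lambda)^{-1}\dd\mu\cdot\int(1-\lambda x)^{-1}\dd\mu=0$. The second factor is positive, so the first vanishes. This also forces $\lambda>0$.

Let $\mathcal K$ be the space of functions $p(x)/\prod_q(1-\lambda_qx)$ with $\deg p<r$. It has a basis $\ell_q$ with $\ell_q(\lambda_i)=\delta_{qi}$, and $\ell_q$ is a multiple of $B(x)/(x-\lambda_q)$. We have just shown that $\int Bf\dd\nu=0$ for all $f\in\mathcal K$. Put $\nu_q=\int\ell_q\dd\nu$. Since $\ell_q^2-\ell_q\in B\mathcal K$, we have $\nu_q=\int\ell_q^2\dd\nu>0$.

As a function of $x$, the quotient $\{1-B(z)B(x)\}/(1-zx)$ lies in $\mathcal K$, because $B(z)B(1/z)=1$. Its value at $\lambda_q$ is $1/(1-z\lambda_q)$. Therefore
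\[
 \frac{1-B(z)^2B(x)^2}{1-zx}=\{1+B(z)B(x)\}\sum_q\frac{\ell_q(x)}{1-z\lambda_q}.
\]
Integration against $\nu$ gives \eqref{eq:quadrature}.
\end{proof}

\subsection{Passage to forecast risk}
\begin{proposition}[Diagonal upper bound]
\label{prop:upper}
The kernel $b_j=\pm\sum_q\nu_q\psi(\lambda_q)^{-1}\lambda_q^{j-1}$ satisfies $\cE(b)\le(1+o(1))K_r$.
\end{proposition}

\begin{proof}
We have $a_j^\star-b_j=\pm\int x^{j-1}\psi(x)^{-1}\dd\xi(x)$. Also, since $1/\psi=1-A^\star$,
\[
 \frac{\psi(z)}{\psi(x)(z-x)}
 =\frac1{z-x}+\psi(z)\frac{A^\star(z)-A^\star(x)}{z-x}
 =\frac1{z-x}\pm\psi(z)\int_0^1\frac{\phi(y)\dd y}{(1-zy)(1-xy)}.
\]
Integrate this against $\xi$, for $|z|=1$ and $z\ne1$. Fubini's theorem applies because $\phi\le C\nu'$ and $\sum k_n^2<\infty$. By \eqref{eq:quadrature}, the first term becomes $z^{-1}(B^2g)(1/z)$, which has norm $\|g\|_2$. The second becomes $\pm\int_0^1\psi(z)(1-zy)^{-1}B(y)^2g(y)\phi(y)\dd y$. By \eqref{eq:risk}, Minkowski's inequality and Lem.~\ref{lem:psi}(c),
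\[
 \sqrt{\cE(b)}\le\|g\|_2+CZ,\qquad Z=\int_0^1\frac{B(y)^2g(y)}{\sqrt{1-y}}\dd\nu(y).
\]
Lem.~\ref{lem:trial} gives $\|g\|_2^2\le(1+o(1))K_r$, so it remains to show that $Z=o(\sqrt{K_r})$.

By Prop.~\ref{prop:inner}, $\langle g,h\rangle=\int B^2h\dd\nu\ge(1-o(1))\|h\|_2\sqrt{K_r}$. Expanding the square then shows that
\[
 \bigl\|g-\sqrt{K_r}\,h/\|h\|_2\bigr\|_2=o(\sqrt{K_r}).
\]
Every $f\in H^2$ satisfies $\sqrt{1-y}\,|f(y)|\le\|f\|_2$ on $[0,1)$. We also have $\sqrt{1-y}\,h(y)\le1$ and $\|h\|_2\to\infty$. Therefore
\[
 \delta:=\kappa^{-1}\sup_{0\le y<1}\sqrt{1-y}\,g(y)=o(\sqrt{K_r}/\kappa).
\]
Put $y_0=1-\delta^2$, so that $y_0\to1$ and $g(y_0)\le\kappa$. For $x\le y_0$ we have $1-xy_0\le2(1-x)$, and hence
\[
 \int_0^{y_0}\frac{B(x)^2}{1-x}\dd\nu(x)\le2g(y_0)\le2\kappa .
\]
The part of $Z$ over $[0,y_0]$ is thus at most $2\kappa^2\delta$. On $[y_0,1)$ we have $\nu'\le C\kappa$, because $\gamma\ge1$. Using $1-xy\ge(1-x)^{3/4}(1-y)^{1/4}$ for $x>y_0$, we get $g(y)\le2\kappa+C\kappa\delta^{1/2}(1-y)^{-1/4}$. The part of $Z$ over $[y_0,1)$ is then at most $C\kappa^2\delta$. Since $\kappa\le C$, we conclude that $Z=o(\sqrt{K_r})$.
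\end{proof}

\section{Lower Bounds and the Exact Laws}
\label{app:lower}

\subsection{Time-varying linear systems}
Call a real $N\times N$ matrix $J$ \emph{$(r,w)$-separable} if
\[
 \rank\,(J_{ts})_{\ell+w\le t\le N,\ 1\le s\le\ell}\le r\qquad\text{for all }1\le\ell\le N,
\]
where an empty block has rank zero.

\begin{lemma}[From low-rank blocks to an inner function]
\label{lem:matrix}
Let $1\le w=o(\sqrt r)$. There are numbers $K_r'=(1-o(1))K_r$ such that, for every $N$ and every $(r,w)$-separable $J$,
\[
 \frac1N\sum_{1\le s\le t\le N}(k_{t-s}-J_{ts})^2\ \ge\ K_r'-\sum_{n\ge1}\min(n/N,1)\,k_n^2 .
\]
The last sum tends to zero as $N\to\infty$.
\end{lemma}

\begin{proof}
For $0\le\ell\le N$, let $V_\ell$ be the space of vectors $e\in\R^N$ supported in $\{1,\dots,\ell\}$ with $(Je)_t=0$ for all $t\ge\ell+w$. Then
\[
 \{0\}=V_0\subset V_1\subset\dots\subset V_N=\R^N,\qquad\dim V_\ell\ge\ell-r .
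\]
Choose an orthonormal basis $e_1,\dots,e_N$ of $\R^N$ adapted to this chain. Let $\ell_i$ be the least $\ell$ with $e_i\in V_\ell$, so that $\#\{i:\ell_i\le\ell\}=\dim V_\ell$. Define $\bp=(p_1,\dots,p_N)$ by
\[
 p_i(z)=N^{-1/2}\sum_{s\le\ell_i}e_i(s)\,z^{\ell_i+w-s}.
\]
For $|z|=1$, Parseval's identity for the vector $(z^{-s})_{s\le N}$ gives $\|\bp(z)\|=1$. The matrix $(e_i(s))$ is orthogonal, so the energy of $\bp$ is
\[
 \frac1N\sum_{i,s}(\ell_i+w-s)e_i(s)^2
 =w+\frac1N\Bigl(\sum_i\ell_i-\sum_ss\Bigr)
 =w+\frac1N\sum_{\ell=0}^{N-1}(\ell-\dim V_\ell)\le w+r .
\]
Thus $\bp\in\cI_{r+w}$.

Let $\Delta_{ts}=(k_{t-s}-J_{ts})\one\{s\le t\}$ for $t\ge1$ and $1\le s\le N$, with $J_{ts}=0$ for $t>N$. If $t=\ell_i+w+n$ with $n\ge0$, then $(\Delta e_i)_t=\sum_{s\le\ell_i}k_{t-s}e_i(s)=\sqrt N\int x^np_i\dd\nu$. Hence
\[
 \frac1N\|\Delta\|_F^2=\frac1N\sum_i\|\Delta e_i\|^2\ge\sum_{n\ge0}\Bigl\|\int x^n\bp(x)\dd\nu\Bigr\|^2 .
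\]
Write $h\bp=\sum_n\mathbf q_nz^n$. Since $\bp$ has norm one on the circle, $\sum_n\|\mathbf q_n\|^2=\|h\|_2^2$. Cauchy--Schwarz gives
\[
 \int\|\bp\|^2h\dd\nu=\sum_n\Bigl\langle\mathbf q_n,\int x^n\bp\dd\nu\Bigr\rangle\le\|h\|_2\,N^{-1/2}\|\Delta\|_F .
\]
By Prop.~\ref{prop:inner}, $N^{-1}\|\Delta\|_F^2\ge(1-o(1))K_r$, uniformly in $N$ and $J$. The rows $t>N$ contribute $\sum_n\min(n,N)k_n^2$ to $\|\Delta\|_F^2$, and subtracting them proves the inequality. The last claim follows from $\sum k_n^2<\infty$.
\end{proof}

\subsection{Selective recurrences on correlated input}
\begin{proposition}
\label{prop:selective}
If $1\le w=o(\sqrt r)$, every $\hm\in\cS_{r,w}$ satisfies $\cE(\hm)\ge K_r'$.
\end{proposition}

\begin{proof}
We may assume that each $\hm_t$ is in $L^2$, since otherwise the risk is infinite. Fix $N$ and define the random matrix
\[
 J_{ts}=\pm\E[\hm_t\eta_s\mid\cG_{s+1}],\qquad1\le s,t\le N .
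\]
The closed subspaces $\eta_sL^2(\cG_{s+1})$ of $L^2$ are mutually orthogonal. The projection of a variable $F$ onto the $s$th of them is $\eta_s\E[F\eta_s\mid\cG_{s+1}]$. Since $m_t^\star$ is linear in $\eta$, \eqref{eq:coeff} gives $\E[m_t^\star\eta_s\mid\cG_{s+1}]=\pm k_{t-s}$ for $s\le t$. Bessel's inequality yields
\begin{equation}
 \E(m_t^\star-\hm_t)^2\ge\E\sum_{s=1}^t(k_{t-s}-J_{ts})^2 .
 \label{eq:bessel}
\end{equation}

We show that $J$ is almost surely $(r,w)$-separable. Fix $\ell\le N-w$. For $t\ge\ell+w$ the window $Y_t$ is $\cG_{\ell+1}$-measurable. Unrolling \eqref{eq:selective} gives
\[
 \mathbf m:=(\hm_t)_{\ell+w\le t\le N}=\mathsf O\,S_{\ell+w-1}+\mathsf o,
\]
where the matrix $\mathsf O$ has $r$ columns, and $\mathsf O$ and $\mathsf o$ are $\cG_{\ell+1}$-measurable. Let $\Pi$ be the orthogonal projection onto the complement of the range of $\mathsf O$. It is bounded and $\cG_{\ell+1}$-measurable. The vector $\Pi\mathbf m=\Pi\mathsf o$ is square integrable and $\cG_{\ell+1}$-measurable. For $s\le\ell$ we have $\cG_{\ell+1}\subset\cG_{s+1}$, and so
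\[
 \Pi\,\E[\mathbf m\,\eta_s\mid\cG_{s+1}]=\E[\Pi\mathsf o\,\eta_s\mid\cG_{s+1}]=\Pi\mathsf o\,\E\eta_s=0 .
\]
Every column of the block at $\ell$ therefore lies in the range of $\mathsf O$, which has dimension at most $r$.

Apply Lem.~\ref{lem:matrix} to each realization of $J$, average \eqref{eq:bessel} over $t\le N$, and let $N\to\infty$.
\end{proof}

\subsection{Truncated kernels with unstable modes}
\begin{proposition}
\label{prop:truncated}
Uniformly over $b\in\cA_r$, we have $\cE(b)\ge(1-o(1))K_r$.
\end{proposition}

\begin{proof}
Let $b$ have matrix $\mathsf A$ and context $L$. We may assume $\cE(b)\le K_r$. The forecast $m_t(b)$ is $\cG_{t-L+1}$-measurable, so \eqref{eq:coeff} gives $\cE(b)\ge\sum_{n\ge L}k_n^2\ge C^{-1}\kappa^2L^{-\gamma}$. Hence $L\ge e^T/(CT)$. Put $n=\lfloor(L-1)/(r+1)\rfloor$. Then $n(1-\varrho)\ge e^{T^{1/5}}/(CT^3)$, so $\varrho^{n/2}\le e^{-T^2}$ for large $r$.

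We construct a polynomial of degree less than $L$ that annihilates $\mathsf A$. With products over the eigenvalues $\lambda$ of $\mathsf A$, counted with multiplicity, set
\begin{gather*}
 B_0(z)=\prod_{|\lambda|<1}\frac{z-\lambda}{1-\bar\lambda z},\qquad
 B_1(z)=\prod_{|\lambda|<1/\varrho}\frac{\varrho(z-\lambda)}{1-\varrho^2\bar\lambda z},\\
 Q(z)=B_1(z)\prod_{|\lambda|<1/\varrho}\bigl\{1-(\varrho^2\bar\lambda z)^n\bigr\}\prod_{|\lambda|\ge1/\varrho}\bigl\{1-(z/\lambda)^n\bigr\}.
\end{gather*}
The eigenvalues are closed under conjugation, so these functions have real coefficients. We have $B_0\in\cI_r$, and $|B_1|\le1$ for $|z|\le1/\varrho$. The function $Q$ is a polynomial of degree at most $rn$ that is divisible by the characteristic polynomial of $\mathsf A$. On the closed unit disc, $|Q-B_1|\le(1+\varrho^n)^r-1$.

Let $F(z)=B_1(z)h(z)\psi(\varrho z)$, and let $F_n$ be its Taylor polynomial of degree $n$. By Lem.~\ref{lem:psi}(a), $|F|\le Ce^T$ for $|z|\le\varrho^{-1/2}$. Cauchy's estimates give $|F-F_n|\le Ce^{2T}\varrho^{n/2}$ on the closed unit disc. So $p=QF_n=\sum_jp_jz^j$ has degree less than $L$ and satisfies
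\begin{equation}
 p(z)=B_1(z)^2h(z)\psi(\varrho z)+O(e^{-T^2/2})\qquad(|z|\le1).
 \label{eq:test}
\end{equation}
By the Cayley--Hamilton theorem, $\sum_jb_jp_{j-1}=\mathsf c^\top p(\mathsf A)\mathsf b=0$. Now use Cauchy--Schwarz on the circle, together with \eqref{eq:risk}, \eqref{eq:test} and Lem.~\ref{lem:psi}(a,b):
\begin{equation}
 \Bigl|\int_0^1p\phi\dd x\Bigr|=\Bigl|\sum_j(a_j^\star-b_j)p_{j-1}\Bigr|
 \le\sqrt{\cE(b)}\,\|p/\psi\|_2\le(1+o(1))\sqrt{\cE(b)}\,\|h\|_2 .
 \label{eq:dual}
\end{equation}

It remains to bound the left side from below. Let $0\le x\le x_r$ and $|\lambda|<1/\varrho$. Then $|1-\varrho^2\bar\lambda x|\ge1-x_r$ and $(1-\varrho^2)|\lambda|\le3(1-\varrho)$. It follows that $|1-\bar\lambda x|\ge(1-3\epsilon_r)|1-\varrho^2\bar\lambda x|$. If also $|\lambda|\ge1$, then $|x-\lambda|\ge|1-\bar\lambda x|$. Comparing the factors one at a time gives
\[
 |B_1(x)|\ge\{\varrho(1-3\epsilon_r)\}^r|B_0(x)|=(1-o(1))|B_0(x)| .
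\]
The main term in \eqref{eq:test} is nonnegative on $[0,1]$, and $\int\phi\le C\kappa$. Lem.~\ref{lem:psi}(b) and Prop.~\ref{prop:inner} therefore give
\[
 \int_0^1p\phi\dd x\ge(1-o(1))\int_0^{x_r}B_0^2h\dd\nu-C\kappa e^{-T^2/2}\ge(1-o(1))\|h\|_2\sqrt{K_r}.
\]
Comparison with \eqref{eq:dual} completes the proof.
\end{proof}

\subsection{Proof of Thms.~\ref{thm:main} and~\ref{thm:frac}}
\begin{proof}
The lower bounds are Props.~\ref{prop:selective} and~\ref{prop:truncated}. For the upper bounds, take the kernel $b$ of Prop.~\ref{prop:upper}. Its rates and weights have the stated signs and range by Lem.~\ref{lem:quadrature}. Its truncations belong to $\cA_r$ and converge to $b$ in $\ell_1$, so their risks converge to $\cE(b)$. The diagonal recurrence with these modes and $S_0=0$ belongs to $\cS_{r,1}\subset\cS_{r,w}$. At time $t$ it applies the truncation of $b$ at $t$, so its long-run risk is also $\cE(b)$. Inserting the values of $\gamma$ and $\kappa$ into \eqref{eq:K} gives the two displayed formulas.
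\end{proof}

\subsection{Proof of Corollaries~\ref{cor:states} and~\ref{cor:small-d}}
\begin{proof}
The optimal risk is nonincreasing in $r$ and asymptotic to $K_r$, and $K_r/\kappa^2$ depends only on $r$ and $\gamma$. Hence $r^\star\to\infty$ as $\kappa^2/\tau\to\infty$. The value $\tau$ lies between the optimal risks at $r^\star$ and $r^\star-1$, and $K_{r-1}\sim K_r$, so $K_{r^\star}\sim\tau$. With $y=2\pi\sqrt{\gamma r^\star}$ this reads $y-\log y=\Lambda+o(1)$. Therefore $y=\Lambda+\log\Lambda+o(1)$. In the fractional model every step is uniform in $d\le d_0$, and $\kappa\asymp\sigma d$.
\end{proof}

\section{Nonlinear Recurrences}
\label{app:nonlinear}

We use one standard fact \citep[Sec.~1.2]{nualart2006}. Let $F$ be a square-integrable $C^1$ function of finitely many independent standard Gaussians, with chaos components $F^{(n)}$. If $\sum_nn\,\E(F^{(n)})^2$ is finite, then it equals $\E\|\nabla F\|^2$.

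\begin{proof}[Proof of Thm.~\ref{thm:nonlinear}]
Fix $N$. Extend $\eta_1,\dots,\eta_N$ to a finite orthonormal Gaussian family whose span contains $X_t$ and $m_t^\star$ for $1\le t\le N$. Each error $m_t^\star-\hm_t$ is a $C^1$ function of this family. By \eqref{eq:coeff}, $\partial m_t^\star/\partial\eta_s=\pm k_{t-s}$ for $s\le t$. Put $J_{ts}=\pm\partial\hm_t/\partial\eta_s$.

For $t>\ell$, the forecast $\hm_t$ is a $C^1$ function of $S_\ell$ and $X_{\ell+1},\dots,X_t$. These observations do not depend on $\eta_s$ when $s\le\ell$. The chain rule gives
\[
 J_{ts}=\pm\frac{\partial\hm_t}{\partial S_\ell}\,\frac{\partial S_\ell}{\partial\eta_s}\qquad(s\le\ell<t),
\]
so $J$ is $(r,1)$-separable at every point. The fact above and Lem.~\ref{lem:matrix} yield
\[
 \frac1N\sum_{t\le N}\sum_{n\ge1}n\,\E e_{t,n}^2
 \ \ge\ \frac1N\,\E\sum_{1\le s\le t\le N}(k_{t-s}-J_{ts})^2
 \ \ge\ K_r'-\sum_{n\ge1}\min(n/N,1)k_n^2 .
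\]
By H\"older's inequality over the pairs $(t,n)$, the left side is at most
\[
 \Bigl\{\frac1N\sum_{t\le N}\E(m_t^\star-\hm_t)^2\Bigr\}^{1-1/q}
 \Bigl\{\frac1N\sum_{t\le N}\sum_{n\ge1}n^q\,\E e_{t,n}^2\Bigr\}^{1/q}.
\]
Letting $N\to\infty$ along a sequence that realizes $\cE(\hm)$ gives $\cE(\hm)^{1-1/q}\cR_q^{1/q}\ge K_r'$.

Part (a) is the case $q=2$. Under the hypothesis of (b), the inequality gives
\[
 \liminf_{r\to\infty}\frac{\log\cE(\hm)}{\sqrt{\gamma r}}\ge-\frac{2\pi q}{q-1}
\]
for every fixed $q>1$. Letting $q\to\infty$ proves (b).
\end{proof}

\end{document}
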